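\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\LARGE\textbf{Autocovariance and Universal Proposal Design for Random Walk Metropolis--Hastings on Arbitrary Targets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proposal design for the random walk Metropolis--Hastings algorithm is usually studied for unimodal or product targets. We ask which targets can be sampled efficiently when every increment distribution is allowed, and we show that the answer is determined by the additive structure of the target. Let $X,X'$ be independent draws from the target and let $h$ denote entropy. If some random walk proposal makes the unit-lag autocorrelation of every observable at most $1-1/T$, where $T\ge2$, then $h(X-X')-h(X)\le CT\log^4T$. The constant is absolute, the target density and the dimension are arbitrary, and the bound is sharp up to the logarithm even on the real line. We then show that one explicit design, the law of $X-X'$, is universal: it estimates bounded functions at a uniform rate over a family of targets whenever any choice of random walk proposals does. Such families are characterized by a tightness condition, and the worst-case price of universality is determined up to a logarithmic factor in the exponent.
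\end{abstract}

\section{Introduction}
The accuracy of a Markov chain Monte Carlo estimate is governed by the autocovariances of the chain \cite{Tierney}. In the random walk Metropolis--Hastings (RWMH) algorithm, the user controls these through a single object, the law of the increment. For Gaussian increments there is a mature theory, including the $0.234$ rule \cite{RGG} and explicit spectral gap bounds for regular targets \cite{ALPW}.

The shape of the increment law also matters. Yang and Rodr\'iguez \cite{YR} found numerically that bimodal increments can outperform Gaussian ones. Zhang and Spall \cite{ZS} optimized over all symmetric increment laws. For symmetric unimodal targets on the line, they showed that a two-point law minimizes the unit-lag covariance, and they raised the problems of general targets and of higher lags. Their optimizer cannot solve the second problem, because a chain with steps $\pm z$ conserves its position modulo $z$.

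A few limitations are known that hold for every increment law. Fill and Janson \cite{FJ} proved that linear observables always have positive unit-lag autocorrelation. Kamatani \cite{Kamatani} obtained optimal high-dimensional rates for scale mixtures of normal targets. Closest to our purpose, Caracciolo, Pelissetto and Sokal \cite{CPS} bounded the autocorrelation time below by a multiple of the variance of the log-density. These results do not decide whether a good proposal exists. For a target that is uniform on a subset of the line, for example, none of them gives an unbounded lower bound.

This paper addresses that question for arbitrary targets. The relevant quantity is
\[
D(\pi)=h(X-X')-h(X),\qquad X,X'\sim\pi\ \text{independent},
\]
the entropic doubling of additive combinatorics \cite{Ruzsa,Tao}. Our main result, Theorem~\ref{main}, shows that \emph{every} RWMH chain has an observable whose autocorrelation time is at least of order $D/\log^4D$, when $D\ge 2$. On $\mathbb R^d$ the entropy power inequality gives $D\ge\frac d2\log2$, but $D$ is unbounded already for $d=1$. It acts as an intrinsic dimension of the target, and no choice of proposal avoids paying for it.

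The same theorem yields a design. Theorem~\ref{design} shows that if some proposal attains a small mean squared error $\varepsilon$ for all $[0,1]$-valued observables in $n\ge1/\varepsilon$ iterations, then increments distributed as $X-X'$ attain $600\varepsilon$ in $\exp(Cn\log^4n)$ iterations. This \emph{difference proposal} is the infinite-population form of the mode-jumping move in ter Braak's differential evolution sampler \cite{terBraak}. Corollary~\ref{char} then characterizes the families of targets on which RWMH can be uniformly efficient.

An example shows why arithmetic enters. Let the target be uniform on $M$ separated unit intervals of the line. If the intervals are equally spaced, the best relaxation time is at most $4$. If they form a Cantor pattern, it is $(\log M)^{1+o(1)}$. If they are placed at powers of $4$, it is at least $M-1$. The three targets have the same dimension, entropy and number of modes.

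Section~II fixes the setting. Section~III proves the lower bound, and Section~IV treats proposal design. Section~V evaluates the three examples, which show that the results are nearly sharp. Section~VI lists what remains open.

\section{Preliminaries}
The state space $G$ may be taken to be $\mathbb R^d$. The proofs apply unchanged to any second countable locally compact abelian group, such as $\mathbb Z^d$, a torus or $\mathbb F_2^d$, with $\df x$ denoting Haar measure. The target $\pi$ is any probability density on $G$.

\subsection{Metropolis--Hastings algorithm}
A \emph{proposal} is a symmetric probability measure $\nu$ on $G$. It need not have a density. Put
\[
m(x,z)=\min\{\pi(x),\pi(x+z)\},\qquad \alpha(x,z)=\frac{m(x,z)}{\pi(x)},\qquad a(z)=\int m(x,z)\,\df x,
\]
with $\alpha=0$ where $\pi(x)=0$. Thus $a(z)$ is the mean acceptance probability of the step $z$. The stationary chain is generated as follows.
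\begin{enumerate}[leftmargin=4em,label=\textbf{Step \arabic*.}]
\item Draw $X_0\sim\pi$.
\item Given $X_i$, draw $Z\sim\nu$ independently of the past.
\item Set $X_{i+1}=X_i+Z$ with probability $\alpha(X_i,Z)$, and $X_{i+1}=X_i$ otherwise. Return to Step 2.
\end{enumerate}
Since $m(x+z,-z)=m(x,z)$, the transition operator $P$ is self-adjoint on $L^2(\pi)$. Its Dirichlet form is
\begin{equation}\label{dir}
\cE(f)=\Var_\pi f-\mathrm{Cov}(f(X_0),f(X_1))=\frac12\iint m(x,z)\,[f(x+z)-f(x)]^2\,\df x\,\nu(\df z).
\end{equation}
By symmetry, one may drop the factor $\frac12$ and keep only the positive part, or only the negative part, of $f(x+z)-f(x)$.

\subsection{Notation}
Throughout, $X,X'$ are independent with density $\pi$, and $\rho$ is the symmetric density of $X-X'$. For $Y$ with density $p$ we write $h(Y)=-\E\log p(Y)$. Define
\[
\iota=\log\frac{\pi(X)}{\rho(X-X')},
\]
so that $D(\pi)=\E\iota$ when the entropies are finite. The letter $C$ denotes absolute constants, and $\tau_zp=p(\cdot-z)$.

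For $p,q\ge0$ let $\psi(p,q)=p\log(p/q)-p+q$, so that $\KL(p\|q)=\int\psi(p,q)\,\df x$ for densities. We use the elementary inequalities (cf.\ \cite{BM})
\begin{equation}\label{hell}
(\sqrt p-\sqrt q)^2\le\psi(p,q)\le\big(2+\log_+(p/q)\big)(\sqrt p-\sqrt q)^2 .
\end{equation}
Let $(S_t)$ be the \emph{free walk}: it starts at $0$, makes $\nu$-distributed jumps at rate one, never rejects, and is independent of $X,X'$. We write $q*S_t$ for the convolution of a density $q$ with the law of $S_t$, and $p_t=\pi*S_t$.

\subsection{Problem Setup}
We use two measures of efficiency. The \emph{relaxation time} is the least $T$ such that
\begin{equation}\label{PI}
\Var_\pi f\le T\,\cE(f)\qquad\text{for all } f\in L^2(\pi).
\end{equation}
By \eqref{dir}, this inequality says that every observable has unit-lag autocorrelation at most $1-1/T$. For the least such $T$, the supremum of the integrated autocorrelation times is $2T-1$. The second measure is the worst mean squared error for bounded observables,
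\[
V_n(\pi,\nu)=\sup_{0\le f\le1}\Var\Big(\frac1n\sum_{i=0}^{n-1}f(X_i)\Big),
\]
which involves all lags below $n$. As Lemma~\ref{mse} will show, it corresponds to the weak Poincar\'e inequality \cite{RW}
\begin{equation}\label{WPI}
\Var_\pi f\le n\,\cE(f)+\varepsilon\qquad\text{for all } f:G\to[0,1].
\end{equation}
Our goal is to find what \eqref{PI} or \eqref{WPI}, for an unknown proposal $\nu$, forces on $\pi$.

\section{Main results}
The plan is to smooth $\pi$ with the free walk. We show that the smoothed density becomes almost invariant under the shift $X-X'$ after gaining only about $T$ units of entropy. We first show that the entropies involved are determined by typical values. The first bound below is the observation of \cite{CPS}. The second adapts Moser's logarithmic estimate for supersolutions \cite{Moser}.

\begin{lemma}\label{conc}
If \eqref{PI} holds with $T\ge1$, then $\log\pi(X)$, $\log\rho(X-X')$ and $\iota$ are square integrable, with standard deviations at most $\sqrt T$, $3\sqrt T$ and $4\sqrt T$, respectively.
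\end{lemma}
\begin{proof}
We use $(\log s)^2\le s$ for $s\ge\frac12$. By truncation and Fatou's lemma, the variance inequalities below may be applied before square integrability is known. Since $m(x,z)[\log_+(\pi(x)/\pi(x+z))]^2\le\pi(x)$, we have $\cE(\log\pi)\le1$. This gives the first bound.

Let $v=\sum_{j\ge0}2^{-j-1}\nu^{*j}*\rho$. This is a probability density with $v\ge\rho/2$ and $\nu*v\le2v$. For $\pi$-almost every $x'$, the function $f(x)=\log v(x-x')$ satisfies
\[
\cE(f)\le\iint\pi(x)\,\frac{v(x+z-x')}{v(x-x')}\,\nu(\df z)\,\df x\le2 .
\]
The same holds in the variable $x'$. The Efron--Stein inequality and \eqref{PI} give $\Var\log v(X-X')\le4T$. The ratio $R=(v/\rho)(X-X')$ satisfies $R\ge\frac12$ and $\E R\le1$, so $\E(\log R)^2\le1$. Hence $\log\rho(X-X')$ has standard deviation at most $2\sqrt T+1$. The bound for $\iota$ follows by the triangle inequality.
\end{proof}

A general proposal may contain steps that are almost never accepted, and \eqref{WPI} allows small traps. The next lemma removes both at once. It is a spectral analogue of expander pruning \cite{SW}, and its last step is the dyadic truncation of \cite{BCLS}.

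\begin{lemma}\label{core}
Suppose that \eqref{WPI} holds with $0<\varepsilon\le10^{-3}$ and $n\ge1$. There are a function $w:G\to[0,1]$ with $\pi(w<1)\le72\varepsilon$ and a proposal $\nu'$ with the following properties. For the target $\pi'\propto w\pi$ and the proposal $\nu'$, inequality \eqref{PI} holds with $T=96n$, and $\nu'$-almost every step has mean acceptance probability at least $\varepsilon/n$.
\end{lemma}
\begin{proof}
Put $\delta=\varepsilon/n$, $A(x)=\int\alpha(x,z)\nu(\df z)$ and $b_g(z)=\int m(x,z)g(x)g(x+z)\,\df x$. Then $\cE(g)=\int Ag^2\df\pi-\int b_g\,\df\nu$. On the class $\mathcal H=\{g:G\to[0,1]:\ \pi(g<1)\le\frac34\}$ define
\[
F(g)=4n\Big[\int Ag^2\df\pi-\int\max\{b_g,\delta\}\,\df\nu\Big]-\int(1-g)^2\df\pi+\tfrac18\pi(g<1).
\]
The bracket lies between $\cE(g)-\delta$ and $\cE(g)$. For $g\in\mathcal H$, Cauchy--Schwarz gives $\int(1-g)^2\df\pi\le4\Var_\pi g$. Thus \eqref{WPI} implies $F(g)\ge\frac18\pi(g<1)-8\varepsilon$. As $F(1)\le0$, the infimum $F_0$ lies in $[-8\varepsilon,0]$, and
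\begin{equation}\label{apriori}
g\in\mathcal H,\quad F(g)\le\varepsilon\quad\Longrightarrow\quad\pi(g<1)\le72\varepsilon .
\end{equation}

\emph{A minimizer exists.} We have $b_{f\vee g}+b_{f\wedge g}\ge b_f+b_g$ and $b_{f\vee g}\ge\max\{b_f,b_g\}$. Since $s\mapsto\max\{s,\delta\}$ is convex and nondecreasing, it follows that
\[
F(f\vee g)+F(f\wedge g)\le F(f)+F(g).
\]
Choose $g_j\in\mathcal H$, $j\ge1$, with $F(g_j)\le F_0+2^{-j}\varepsilon$. By induction on $k$, the function $g_j\wedge\dots\wedge g_k$ lies in $\mathcal H$ and has $F\le F_0+\varepsilon\sum_{i=j}^k2^{-i}$. Indeed, \eqref{apriori} keeps each new minimum in $\mathcal H$, while the corresponding maximum lies in $\mathcal H$ and so has $F\ge F_0$. Under pointwise convergence, $\mathcal H$ is closed and $F$ is lower semicontinuous, by bounded convergence and Fatou's lemma. Hence $w=\liminf_jg_j$ minimizes $F$, and $\pi(w<1)\le72\varepsilon$.

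\emph{Consequences of minimality.} Let $K=\{z:b_w(z)\ge\delta\}$, a symmetric set, and put
\[
Bg(x)=A(x)g(x)-\int_K\alpha(x,z)g(x+z)\nu(\df z),\qquad
F_K(g)=4n\langle g,Bg\rangle_\pi-\int(1-g)^2\df\pi+\tfrac18\pi(g<1).
\]
The operator $B$ is self-adjoint. We have $F\le F_K-4n\delta\nu(K^c)$ with equality at $w$, so $w$ also minimizes $F_K$ on $\mathcal H$. Differentiating along $w+s\varphi(1-w)$ at $s=0+$, for arbitrary $0\le\varphi\le1$, gives
\begin{equation}\label{first}
4nBw\ge-(1-w)
\end{equation}
$\pi$-almost everywhere on $\{w<1\}$. On $\{w=1\}$ the same inequality holds because $Bw\ge0$ there.

For $f:G\to[0,1]$ define
\[
\cE_w(f)=\frac12\int_K\int m(x,z)w(x)w(x+z)[f(x+z)-f(x)]^2\,\df x\,\nu(\df z).
\]
Expanding the square shows that $g=w(1-f)$ satisfies $\langle g,Bg\rangle_\pi=\cE_w(f)+\int(1-f)^2wBw\,\df\pi$. If $g\in\mathcal H$, then \eqref{first} gives
\begin{align}
0\le F_K(g)-F_K(w)&\le4n\cE_w(f)+\int\big[(2f-f^2)w(1-w)-2fw(1-w)-f^2w^2\big]\df\pi+\tfrac18\pi(w=1,f>0)\nonumber\\
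&\le4n\cE_w(f)-\int f^2w\,\df\pi+\tfrac18\int_{\{f>0\}}w\,\df\pi .\label{second}
\end{align}

\emph{The new chain.} Let $c=\int w\,\df\pi$ and $\pi'=w\pi/c$. Obtain $\nu'$ from $\nu$ by moving the mass of $K^c$ to $0$. We have
\[
\min\{\pi'(x),\pi'(x+z)\}\ge m(x,z)w(x)w(x+z)/c .
\]
Hence every step in $K\cup\{0\}$ has mean acceptance probability at least $\delta$, and the new Dirichlet form satisfies $\cE'\ge\cE_w/c$. If $\pi'(f>0)\le\frac12$, then $\pi(g<1)\le72\varepsilon+\frac12\le\frac34$, so \eqref{second} yields
\[
4n\,\cE'(f)\ge\pi'(f=1)-\tfrac18\pi'(f>0).
\]
Let $u\ge0$ be bounded with $\pi'(u>0)\le\frac12$, and apply this to $f_j=\min\{1,(2^{-j}u-1)_+\}$, $j\in\mathbb Z$. The functions $2^jf_j$ are nondecreasing in $u$ and sum to $u$, so $\sum_j4^j\cE'(f_j)\le\cE'(u)$. Therefore
\[
4n\,\cE'(u)\ge\big(\tfrac14-\tfrac18\big)\sum_j4^j\pi'(u\ge2^j)\ge\tfrac1{24}\int u^2\df\pi'.
\]
Applying this to the positive and negative parts of a bounded function minus its median proves \eqref{PI} with $T=96n$. Truncation extends it to $L^2(\pi')$.
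\end{proof}

We call a pair $(\pi,\nu)$ \emph{$T$-regular} if $T\ge e^4$, inequality \eqref{PI} holds, and $a(z)\ge T^{-2}$ for $\nu$-almost every $z$. We write $\Lambda=\log T$. The next lemma is the central estimate. It hides the jumps of a mixing Metropolis chain among those of the free walk, in the manner of coupling by change of measure \cite{ATW}.

\begin{lemma}\label{shift}
If $(\pi,\nu)$ is $T$-regular, then for $\nu$-almost every $z$ and all $t>0$,
\[
\KL(\tau_zp_t\|p_t)\le\frac{240\,T\Lambda^3}{\max\{t,\sqrt t\}} .
\]
\end{lemma}
\begin{proof}
We first show that every probability density $q\le T^2\pi$ satisfies
\begin{equation}\label{hide}
\KL(p_t\|q*S_t)\le12\,T\Lambda^2/\max\{t,\sqrt t\}.
\end{equation}
By lower semicontinuity of $\KL$, we may mix $q$ with a small multiple of $\pi$ and assume that $r_0=q/\pi$ is bounded away from zero. Let $r_u=e^{u(P-I)}r_0$, $H(u)=\int r_u\log r_u\,\df\pi$ and $k=2T\Lambda$. Then $H\le2\Lambda$. By \eqref{PI}, $H(u)\le\Var_\pi r_u\le T^2e^{-2u/T}$, which is at most $e^{-8u/k}$ for $u\ge k$. Integration by parts gives
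\begin{equation}\label{action}
\int_0^\infty e^{u/k}(-H'(u))\,\df u=H(0)+\frac1k\int_0^\infty e^{u/k}H(u)\,\df u\le2e\Lambda+1\le6\Lambda .
\end{equation}

Let $(Y_u)$ be the jump process with $Y_0\sim q$ that, from $x$ at time $u$, makes the jump $y$ at rate $\beta_u(x,y)\nu(\df y)$, where
\[
\beta_u(x,y)=\alpha(x,y)\Big(1-\frac{r_u(x+y)}{r_u(x)}\Big)_+\in[0,1].
\]
The density $r_u\pi$ solves the forward equation of this process, because its net flow from $x$ to $x+y$ is $m(x,y)[r_u(x)-r_u(x+y)]$. The rates are bounded, so the solution is unique and $Y_u\sim r_u\pi$. Using $(r-r')\log(r/r')\ge r(1-r'/r)^2$ for $r\ge r'$, and $\alpha\ge\alpha^2$, we obtain
\begin{equation}\label{prod}
-H'(u)=\iint m(x,y)[r_u(x)-r_u(x+y)]_+\log\frac{r_u(x)}{r_u(x+y)}\,\df x\,\nu(\df y)\ge\E\int\beta_u(Y_u,y)^2\nu(\df y).
\end{equation}

Put $\sigma(u)=(t/k)e^{-u/k}$, which has integral $t$. Realize $S_t$ as the sum of the marks of a Poisson process on $[0,\infty)\times G$ with intensity $\sigma(u)\,\df u\,\nu(\df y)$, independent of $Y$. Fix $U<\infty$, and let $N$ be this point process together with the jumps of $Y$ up to time $U$. Then $Y_U+S_t$ equals $Y_0$ plus the sum of the marks of $N$. On $[0,U]$, the predictable intensity of $N$ is $(\sigma+\beta)\,\df u\,\nu(\df y)$, where $\beta=\beta_u(Y_{u-},y)$. Set
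\[
L=\exp\Big(\int_0^U\!\!\int\beta\,\df\nu\,\df u\Big)\prod_{(u,y)\in N,\ u\le U}\frac{\sigma}{\sigma+\beta}.
\]
This stochastic exponential is bounded by $e^U$, so it has mean one given $Y_0$. Girsanov's theorem for marked point processes \cite[Ch.~VIII]{Bremaud} states that weighting by $L$ multiplies the intensity on $[0,U]$ by $\sigma/(\sigma+\beta)$. Under $L\cdot\Pp$, the process $N$ thus has the deterministic intensity $\sigma\,\df u\,\df\nu$. It is therefore Poisson and independent of $Y_0\sim q$. By the data processing inequality,
\[
\KL\big((r_U\pi)*S_t\,\big\|\,q*S_t\big)\le-\E\log L=\E\int_0^U\!\!\int\psi(\sigma+\beta,\sigma)\,\df\nu\,\df u .
\]
Now $\psi(\sigma+\beta,\sigma)\le\beta\log(1+\beta/\sigma)\le\min\{\beta^2/\sigma,\ \beta^{3/2}/\sqrt\sigma\}$. By \eqref{action} and \eqref{prod}, the first option bounds the right side by $6k\Lambda/t$. By the inequalities of Jensen and H\"older, the second bounds it by
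\[
\sqrt{k/t}\int_0^\infty e^{u/(2k)}(-H')^{3/4}\df u\le\sqrt{k/t}\,(6\Lambda)^{3/4}k^{1/4}\le6k\Lambda/\sqrt t .
\]
Letting $U\to\infty$ and using lower semicontinuity proves \eqref{hide}.

Next, for numbers $p,q,r\ge0$ with $q\le T^2r$, we claim that
\begin{equation}\label{tri}
\psi(p,r)\le10\Lambda\,[\psi(p,q)+\psi(r,q)].
\end{equation}
The case $r=0$ is trivial. If $p\le e^2T^4r$, then \eqref{hell} gives $\psi(p,r)\le(4+4\Lambda)(\sqrt p-\sqrt r)^2\le(8+8\Lambda)[\psi(p,q)+\psi(r,q)]$, and $\Lambda\ge4$. Otherwise $\log(p/q)\ge1+\frac12\log(p/r)$, so $\psi(p,q)\ge\frac p2\log(p/r)\ge\frac12\psi(p,r)$. This proves \eqref{tri}.

Finally, let $q_z=m(\cdot,z)/a(z)$. Both $q_z$ and $q_{-z}=\tau_zq_z$ are probability densities bounded by $T^2\pi$. Apply \eqref{tri} pointwise with $p=\tau_zp_t$, $r=p_t$ and $q=q_{-z}*S_t$. Translation commutes with convolution, so
\[
\KL(\tau_zp_t\|p_t)\le10\Lambda\,\big[\KL(p_t\|q_z*S_t)+\KL(p_t\|q_{-z}*S_t)\big].
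\]
The lemma follows from \eqref{hide}.
\end{proof}

We also need a de Bruijn inequality for the free walk. Its proof is the standard martingale computation for Poisson functionals \cite{Wu}.

\begin{lemma}\label{bruijn}
For every target and proposal,
\[
I(t):=\E\log\frac{\pi(X)}{p_t(X+S_t)}\le\int_0^t\!\!\int\KL(\tau_zp_s\|p_s)\,\nu(\df z)\,\df s .
\]
\end{lemma}
\begin{proof}
Fix $\theta>0$ and $y$ with $p_t(y)<\infty$. The process $M_s=\theta+p_{t-s}(y-S_s)$, $0\le s\le t$, is a positive martingale of finite variation. It jumps to $M_s^z=\theta+p_{t-s}(y-S_{s-}-z)$ at rate $\nu(\df z)$. By It\^o's formula, the nonnegative process $\psi(M_s,M_0)$ has drift $\int\psi(M_s^z,M_{s-})\nu(\df z)$. Localization and Fatou's lemma give
\[
\E\psi(M_t,M_0)\le\E\int_0^t\!\!\int\psi(M_s^z,M_{s-})\,\nu(\df z)\,\df s .
\]
On the right use $\psi(p+\theta,q+\theta)\le\psi(p,q)$, and on the left let $\theta\to0$ by Fatou's lemma. Integrating over $y$ then gives the two sides of the claim.
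\end{proof}

\begin{proposition}\label{regular}
If $(\pi,\nu)$ is $T$-regular, then $D(\pi)\le CT\Lambda^4$.
\end{proposition}
\begin{proof}
Take $t=24000\,T^2\Lambda^3$, and write $p=p_t$, $S=S_t$ and $I=I(t)$. Lemmas~\ref{shift} and~\ref{bruijn} give
\[
I\le240\,T\Lambda^3(2+\log t)\le CT\Lambda^4 .
\]
Apply \eqref{PI} to $x\mapsto\sqrt{p(y+x)}$ and integrate over $y$. By \eqref{hell} and Lemma~\ref{shift},
\[
\E\big\|\sqrt{p(\cdot+X')}-\sqrt{p(\cdot+X)}\big\|_2^2\le T\int a(z)\,\|\tau_z\sqrt p-\sqrt p\|_2^2\,\nu(\df z)\le\frac1{100}.
\]
So there is a point $x_0$ with $\E\|\sqrt{p(\cdot+X')}-\sqrt{p(\cdot+x_0)}\|_2\le\frac1{10}$. Total variation distance is convex and is bounded by the $L^2$ distance between square roots of densities. Hence the law of
\[
W=X+S-X'+x_0
\]
is within total variation distance $\frac1{10}$ of the law of $X+S$.

The variable $\xi=\log(\pi(X)/p(X+S))$ has mean $I$ and satisfies $\E e^{-\xi}\le1$. Thus $\E\xi_+\le I+1$, and $\xi\le10(I+1)$ with probability at least $0.9$. By Lemma~\ref{conc}, $-\log\pi(X)\le h(X)+4\sqrt T$ with probability at least $0.9$. Adding these bounds and replacing $X+S$ by $W$, we find that
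\[
-\log p(W)\le h(X)+4\sqrt T+10(I+1)
\]
with probability at least $0.7$. Since $\E[p(W)/\rho(X-X')]\le1$, we have $-\log\rho(X-X')\le-\log p(W)+\log10$ with probability at least $0.9$. By Lemma~\ref{conc} again, $-\log\rho(X-X')\ge h(X-X')-12\sqrt T$ with probability at least $0.9$. The last three events intersect, so
\[
D(\pi)\le16\sqrt T+10(I+1)+\log10\le CT\Lambda^4 .\qedhere
\]
\end{proof}

We can now prove the main theorem, which has no regularity assumption.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for every state space $G$, target $\pi$ and proposal $\nu$.
\begin{enumerate}[label=(\alph*)]
\item If \eqref{WPI} holds with $0<\varepsilon\le10^{-3}$ and $n\ge1/\varepsilon$, then $\Pp(\iota>Cn\log^4n)\le145\varepsilon$.
\item If $T\ge2$ and every nonconstant $f\in L^2(\pi)$ has $\mathrm{Corr}(f(X_0),f(X_1))\le1-1/T$, then $h(X)$ and $h(X-X')$ are finite and
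\[
h(X-X')-h(X)\le C\,T\log^4T .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $w$, $\pi'=w\pi/c$ and $\nu'$ from Lemma~\ref{core}, and define $\rho',\iota'$ from $\pi'$. Since $\varepsilon/n\ge n^{-2}$, the pair $(\pi',\nu')$ is $96n$-regular. Proposition~\ref{regular}, Lemma~\ref{conc} and Chebyshev's inequality show that
\[
\iota'\le D(\pi')+4\sqrt{96n/\varepsilon}\le Cn\log^4n
\]
outside a set of $\pi'\otimes\pi'$-measure $\varepsilon$. The event $\{w(X)=w(X')=1\}$ has $\pi\otimes\pi$-measure at least $1-144\varepsilon$. On this event $\pi\otimes\pi\le\pi'\otimes\pi'$. Also $\iota\le\iota'+\log2$ there, because $\rho\ge c^2\rho'$ and $c\ge\frac12$. This proves (a).

(b) Finiteness is part of Lemma~\ref{conc}. Inequality \eqref{WPI} holds with $\varepsilon=10^{-3}$ and $n=\max\{T,1000\}$, so $\iota\le Cn\log^4n$ with probability at least $0.85$. By Lemma~\ref{conc}, $\iota\ge D(\pi)-8\sqrt T$ with probability at least $0.75$. These events intersect, which proves (b).
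\end{proof}

\begin{remark}\label{asym}
Asymmetric increments and other acceptance rules do not escape the bound. Consider any $\pi$-reversible chain that accepts or rejects increments drawn from a law $\nu_0$, and let $\nu$ be the average of $\nu_0$ and its reflection. The stationary flow from $x$ to $x+z$, for $z\ne0$, is at most $2\pi(x)\,\df x\,\nu(\df z)$. By reversibility it is also at most $2\pi(x+z)\,\df x\,\nu(\df z)$. The Dirichlet form is therefore at most twice \eqref{dir}. Theorems~\ref{main} and~\ref{design} thus apply to all such chains, with a different $C$.
\end{remark}

Inverse theorems from additive combinatorics turn the bound into a description of the target. On $\mathbb F_2^d$, a proposal is an arbitrary distribution on the set of bits to be flipped.

\begin{corollary}
If a target on $\mathbb F_2^d$ satisfies \eqref{PI} with $T\ge2$ for some proposal, then there is a linear code such that a uniform codeword $U$, independent of $X$, satisfies
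\[
h(X-U)-\tfrac12h(X)-\tfrac12h(U)\le CT\log^4T .
\]
\end{corollary}
\begin{proof}
By \cite[Theorem 1.8]{GGMT}, for every distribution $\pi$ on $\mathbb F_2^d$ there is a subgroup for which the left side is at most $6D(\pi)$. Apply Theorem~\ref{main}(b).
\end{proof}

\section{Optimal Proposal Design}
We now compare the difference proposal $\nu(\df z)=\rho(z)\,\df z$ with the best possible proposal. The following spectral calculation connects $V_n$ with \eqref{WPI}.

\begin{lemma}\label{mse}
Inequality \eqref{WPI} always holds with $\varepsilon=V_n(\pi,\nu)$. Conversely, \eqref{WPI} implies $V_N(\pi,\nu)\le4\varepsilon+\sqrt{n/N}$ for all $N$, and \eqref{PI} implies $V_N(\pi,\nu)\le T/(2N)$.
\end{lemma}
\begin{proof}
Let $0\le f\le1$, and let $\mu$ be the spectral measure of $f-\int f\,\df\pi$ for $I-P$. It lives on $[0,2]$ and has mass $\Var_\pi f\le\frac14$. The variance of the $N$-step average is $\int\kappa_N\,\df\mu$, where
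\[
\kappa_N(s)=N^{-2}\sum_{0\le i,j<N}(1-s)^{|i-j|},\qquad1-Ns\le\kappa_N(s)\le\min\Big\{1,\frac2{Ns}\Big\}.
\]
The lower bound follows from $(1-s)^j\ge1-js$, and the upper bound from summing geometric series. They give the first and last claims.

For the remaining claim, fix $R>0$. The function $g=(I+R(I-P))^{-1}f$ takes values in $[0,1]$, and $\cE(g)=\int s(1+Rs)^{-2}\df\mu\le1/(16R)$. Since $\kappa_N(s)\le4(1+Rs)^{-2}+2R/N$,
\[
\int\kappa_N\,\df\mu\le4\Var_\pi g+\frac R{2N}\le4\varepsilon+\frac n{4R}+\frac R{2N}.
\]
Take $R=\sqrt{nN}$.
\end{proof}

\begin{proposition}\label{diff}
For every target, every real $K$ and every $N\ge1$,
\[
V_N(\pi,\rho)\le4\,\Pp(\iota>K)+\sqrt{e^K/N}.
\]
\end{proposition}
\begin{proof}
Call $(x,x')$ good if $\max\{\pi(x),\pi(x')\}\le e^K\rho(x'-x)$. By symmetry, $(X,X')$ fails to be good with probability at most $2\Pp(\iota>K)$. A good pair satisfies
\[
\pi(x)\pi(x')\le e^K\min\{\pi(x),\pi(x')\}\,\rho(x'-x).
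\]
For $0\le f\le1$ it follows that $\Var_\pi f=\frac12\E[f(X)-f(X')]^2\le e^K\cE_\rho(f)+\Pp(\iota>K)$, where $\cE_\rho$ is \eqref{dir} for the difference proposal. Apply Lemma~\ref{mse}.
\end{proof}

\begin{theorem}\label{design}
Let $0<\varepsilon\le10^{-3}$. Suppose that $V_n(\pi,\nu)\le\varepsilon$ for some proposal $\nu$, and put $\bar n=\max\{n,1/\varepsilon\}$. Then
\[
V_N(\pi,\rho)\le600\,\varepsilon\qquad\text{for all }N\ge\exp(C\bar n\log^4\bar n),
\]
where $C$ is absolute.
\end{theorem}
\begin{proof}
By Lemma~\ref{mse}, inequality \eqref{WPI} holds with $\bar n$ and $\varepsilon$. Theorem~\ref{main}(a) gives $\Pp(\iota>K)\le145\varepsilon$ for $K=C\bar n\log^4\bar n$. Apply Proposition~\ref{diff} with $N\ge e^K/\varepsilon^2$, and enlarge $C$.
\end{proof}

\begin{corollary}\label{char}
For any family $\mathcal F$ of targets, possibly of different dimensions, the following are equivalent.
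\begin{enumerate}[label=(\roman*)]
\item Optimally designed RWMH is uniformly efficient: $\sup_{\pi\in\mathcal F}\inf_\nu V_n(\pi,\nu)\to0$ as $n\to\infty$.
\item The difference proposal is uniformly efficient: $\sup_{\pi\in\mathcal F}V_n(\pi,\rho)\to0$ as $n\to\infty$.
\item The random variables $\pi(X)/\rho(X-X')$, $\pi\in\mathcal F$, form a tight family.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{mse} and Theorem~\ref{main}(a) show that (i) implies (iii). Proposition~\ref{diff} shows that (iii) implies (ii), and (ii) plainly implies (i).
\end{proof}

\begin{remark}
For unimodal targets on $\mathbb R$, which include those of \cite{ZS}, condition (iii) is equivalent to tightness of $\log\pi(X)-\log\pi(X')$. Necessity follows from $\E[\rho(X-X')/\pi(X')]\le1$ and symmetry. For sufficiency, given $\varepsilon$, tightness provides a common $s$ and a level $c=c(\pi)$ with $\Pp(|\log(\pi(X)/c)|>s)\le\varepsilon$. The set $J=\{\pi\ge ce^{-s}\}$ is an interval of length at most $e^s/c$. The probability that $X-X'\in J-J$ and $\rho(X-X')<ce^{s-K}$ is thus at most $2e^{2s-K}$. Hence $\Pp(\iota>K)\le2\varepsilon+2e^{2s-K}$.
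\end{remark}

\section{Numerical Study}
We evaluate three families of targets on $\mathbb R$. All values are derived in closed form, without simulation. In each family $X=U+Q$, where $U$ is uniform on $[0,1]$ and $Q$ is independent and uniform on a set of $M$ multiples of $4$. The difference $X-X'$ determines both $U-U'$ and $Q-Q'$, and $h(U-U')=\frac12$. Writing $h_0$ for discrete entropy,
\[
D(\pi)=\tfrac12+h_0(Q-Q')-\log M .
\]
An increment uniform on $[-1,1]$ resamples $U$ with probability $\frac12$ and is otherwise rejected.

\emph{(i) Equal spacing.} Let $Q\in\{0,4,\dots,4(M-1)\}$, so that $D\le\frac12+\log2$. An increment uniform on $\{4j:|j|<M\}$ resamples $Q$ with probability at least $\frac12$. For an equal mixture of the two moves, the Efron--Stein inequality gives $T\le4$ for every $M$.

\emph{(ii) Cantor pattern.} Let $Q=\sum_{i=1}^kb_i4^i$ with independent fair bits $b_i$, so that $M=2^k$. A sum $\sum_ic_i4^i$ with integers $|c_i|\le3$ vanishes only if all $c_i$ vanish. Hence $Q-Q'$ determines every $b_i-b_i'$, and
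\[
D(\pi)=\tfrac12(1+k\log2).
\]
For the same reason, the increment $\pm4^i$ flips $b_i$ with probability $\frac12$ and is otherwise rejected. For an equal mixture of these $k$ moves and the uniform move, Efron--Stein gives $T\le2(k+1)$. Theorem~\ref{main}(b) shows that every proposal has relaxation time at least of order $k/\log^4k$. \emph{The main theorem is therefore sharp up to its logarithmic factor.}

The same mixture has $V_n\le(k+1)/n$ by Lemma~\ref{mse}. Under the difference proposal, a move is accepted only if each digit remains in $\{0,1\}$, which has probability $(3/4)^k$. Applying the first claim of Lemma~\ref{mse} to $f=b_1$ gives
\[
V_N(\pi,\rho)\ge\tfrac14-N(3/4)^k .
\]
For $k=100$, the mixture has $V_n\le10^{-3}$ at $n=101{,}000$, while the difference proposal still has $V_N>0.2$ at $N=10^{11}$. \emph{The exponential in Theorem~\ref{design} is therefore necessary}, and for fixed small $\varepsilon$ its exponent is sharp up to the logarithmic factor.

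\emph{(iii) Powers of four.} Let $Q\in\{4,4^2,\dots,4^M\}$, so that $D\le\frac12+\log M$. The nonzero differences $4^i-4^j$ are distinct multiples of $4$, so a given step connects at most one ordered pair of distinct intervals. Under any proposal, the stationary chain thus changes interval with probability at most $1/M$. Let $f$ be the indicator of a random union of the intervals, each included independently with probability $\frac12$. On average, $\Var_\pi f=(M-1)/(4M)$ and $\cE(f)\le1/(4M)$. Hence every proposal has
\[
T\ge M-1,\qquad V_n\ge\frac{M-1-n}{4M}.
\]
The optimal cost is thus nearly linear in $D$ for family (ii) and exponential in $D$ for family (iii). No estimate in terms of $D$ alone can close this range.

\section{Concluding Remarks and Future Work}
We have shown that the entropic doubling of the target limits every random walk proposal, and that the difference proposal is uniformly efficient on exactly those families of targets where some random walk proposal is. Three questions remain open. We have not determined whether the factor $\log^4T$ in Theorem~\ref{main} can be removed. We have not identified the exact minimizer of $V_n$ for an individual target. Finally, the difference proposal depends on $\pi$, as any optimal design does, and a version of Theorem~\ref{design} for differences drawn from a finite evolving population would make the guarantee algorithmic.

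\end{document}
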